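# Investments in Renewable and Ramp-Limited Energy: The Role of Chronology

Claude

*Autonomous unpublished manuscript*

---

Kök, Shang, and Yücel (2020) show that, under an assumption of log-concavity and negative dependence, renewable capacity complements flexible capacity, while inflexible capacity substitutes for both. Their flexible source adjusts instantly. We study how far these conclusions extend when it can move only a fraction ρ < 1 of its capacity per period. Take any instance whose optimum is interior to the demand range and whose shortage penalty is at least twice the fuel cost. It can be reordered in time, with its costs and time-averaged distribution unchanged, so that renewable and flexible capacities become substitutes. Under a further explicit inequality, renewable and inflexible capacities become complements. At suitable costs, both reversals occur even when wind is i.i.d. and independent of demand. For every ρ, we find the sharp bound on the flexible capacity displaced per unit of renewable capacity between unique interior optima. It is 1/(1−ρ) for ρ ≥ 2/3. Near a fixed instance of the above kind satisfying their assumption, the worst reversal has size of exact order 1−ρ as ρ → 1. Finally, under their assumption, all three conclusions survive at unique interior optima for every ramp limit if periods are i.i.d.

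---

## 1 Introduction

A government that subsidizes gas turbines or nuclear plants needs to know what the subsidy will do to wind investment. Kök, Shang, and Yücel (2020), henceforth KSY, give a clear answer. A subsidy for an inflexible source, such as nuclear power, reduces renewable investment. A subsidy for a flexible source, such as an open-cycle gas turbine, increases it. The second statement needs an assumption on the time-averaged density of demand and wind. The first needs none, and neither restricts serial correlation.

In their analytical model, the flexible source can go from zero to full output in one period. The gas plant in their Table 2 ramps at 10% per minute, which is half of its capacity per five-minute period. KSY address this gap with a case study of Texas, where their conclusions persist. This raises three questions. Can their theorem be extended to a ramp-limited source, perhaps under a stronger assumption on the density? If not, how badly can it fail? When does it remain true?

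We add one constraint to their model: flexible output changes by at most a fraction ρ of capacity between periods. The order in which demand and wind occur, which we call the *chronology*, now matters.

The answer to the first question is no, for every ρ < 1. Consider any instance whose optimum is interior to the demand range and whose shortage penalty is at least twice the fuel cost. We construct a stationary chronology with the same density under which, at the same costs, a gas subsidy reduces wind investment. Under one more inequality, a nuclear subsidy increases it (Proposition 1). Of the eight strict sign patterns among three sources, exactly four are possible. All four occur with wind that is i.i.d. and independent of demand (Proposition 2).

For the second question, we prove matching upper and lower bounds. Between unique interior optima, a unit of renewable capacity displaces at most 1/δ(ρ) units of flexible capacity, where δ(ρ) is an explicit arithmetic function. Instances satisfying the KSY assumption approach this bound (Proposition 3). At ρ = 0.99, a marginal megawatt of wind can remove almost 100 MW of gas and add almost 99 MW of nuclear capacity. Near a fixed instance of the kind above that satisfies their assumption, however, the worst total reversal has exact order 1−ρ (Corollary 1).

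For the third question, we show that the ramp limit alone does no harm. Under the KSY assumption, their three conclusions hold at unique interior optima for every ρ and every forecast horizon if periods are i.i.d. The same is true if demand and wind are redrawn together at geometrically distributed times (Proposition 5).

Section 2 discusses earlier work, and Sections 3 and 4 set up the model. Section 5 states the results, and Section 6 solves an example. Sections 7 and 8 discuss scope and implications. Proofs are in the Appendix.

## 2 Literature Review

Chao (2011) observes in simulations that wind complements peaking turbines and substitutes for combined-cycle plants. KSY prove this pattern, and we adopt their cost structure and definitions. Green and Léautier (2015) derive the response of the generation mix to renewable entry. Eisenack and Mier (2019) study peak-load pricing with different types of dispatchability. The closest later work is Peng, Wu, and Souza (2024). They add storage and relate its interaction with other resources to whether charging or discharging is the binding operation. In our model, the link between periods lies in the flexible source itself.

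Power system planners know that intertemporal constraints affect costs and the optimal mix. Müsgens and Neuhoff (2006) analyze their effect on prices and on the cost of wind uncertainty. De Jonghe et al. (2011) and Batlle and Rodilla (2013) compute generation mixes with ramping or cycling. We are not aware of earlier theorems that classify or bound the cross effects of subsidies under a ramp limit.

Our positive results use L-convexity (Murota 2003), familiar in operations management through Zipkin (2008), and monotone comparative statics (Topkis 1998). Inequality (A.7) is the cone superadditivity of Kobayashi, Murota, and Weismantel (2012), which we reprove in our setting. The link between log-concavity and the spreading of quantiles goes back to Lewis and Thompson (1981). The density inequality behind our version is the one KSY use to prove their Proposition 3.

## 3 Model

A firm chooses inflexible, renewable, and flexible capacities $k=(k_I,k_R,k_F)\ge0$. In period $n\le N$, demand $\Xi_n$ is bounded and renewable availability $\Theta_n$ lies in $[0,1]$. Net demand is $Z_n=\Xi_n-k_R\Theta_n$. A *chronology* is the joint law of $(\Xi_n,\Theta_n)_{n\le N}$.

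The flexible output $q_n$ may depend on all data through period $n+L$. Thus $L=0$ is the information structure of KSY, and $L\ge N$ is perfect foresight. Fuel costs $c>0$, shortage costs $r>c$, and surplus is discarded for free. The operating cost per period is

$$G_\rho(k)=\inf_q\ \frac1N\sum_{n=1}^N E\big[cq_n+r(Z_n-k_I-q_n)^+\big],\tag{1}$$

subject to

$$0\le q_n\le k_F,\qquad |q_{n+1}-q_n|\le\rho k_F.\tag{2}$$

The function $G_\rho$ is convex, decreasing, and $r$-Lipschitz in $k_I$. The firm minimizes $\alpha\cdot k+G_\rho(k)$. Here $\alpha>0$ contains the capacity costs per period, and $\alpha_I<r$ includes the inflexible source's fuel cost. Setting $\rho=1$ gives the KSY model.

A subsidy for source $j$ is a decrease in $\alpha_j$. Writing $k^*$ for the optimal portfolio, sources $i$ and $j$ are *strict substitutes* if $\partial k_i^*/\partial\alpha_j>0$. They are *strict complements* if this derivative is negative. Monotonicity is weak unless stated otherwise.

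A chronology *has density* $f$ if $f$ is the average of its $N$ one-period densities. We take $f$ to be continuous and positive on a rectangle $[\underline\xi,\bar\xi]\times[0,1]$, and zero elsewhere.

## 4 Optimal Capacity Investments

For $\rho=1$, the optimal dispatch is $\hat q_n=\min\{(Z_n-k_I)^+,k_F\}$. With $Z=\Xi-k_R\Theta$ and $(\Xi,\Theta)\sim f$,

$$G_1(k)=cE(Z-k_I)^++(r-c)E(Z-k_I-k_F)^+ .$$

Let $\mathcal K=\{k>0:\ \underline\xi<k_I,\ k_I+k_R+k_F<\bar\xi\}$. On $\mathcal K$, the Hessian $H$ of $G_1$ is continuous and positive definite, because

$$\begin{aligned}h^\top Hh={}&c\int_0^1(h_I+\theta h_R)^2f(k_I+\theta k_R,\theta)\,d\theta\\&+(r-c)\int_0^1(h_I+\theta h_R+h_F)^2f(k_I+\theta k_R+k_F,\theta)\,d\theta .\end{aligned}\tag{3}$$

An instance $(f,c,r,\alpha)$ is *regular* if $r\ge2c$ and its optimum $k^0$ for $\rho=1$ lies in $\mathcal K$. For such an instance, put

$$\tau=H_{IR}(k^0)/H_{IF}(k^0)>0 .$$

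For uniform demand and independent wind, $\tau=E[\Theta]\,r/(r-c)$.

For $\rho<1$, our examples use two cases in which the optimal dispatch needs no forecast.

**Lemma 1.** *(i) Let $r\ge2c$, $d_1=0$, and $d_n=(\hat q_{n-1}-\hat q_n-\rho k_F)^+$. Suppose that, almost surely and for every $n<N$, we have $\hat q_{n+1}-\hat q_n\le\rho k_F$, and also $\hat q_{n+1}-\hat q_n\ge d_n$ whenever $d_n>0$. Then $q_n=\hat q_n+d_n$ is optimal.*

*(ii) If $r\ge Nc$ and $\hat q_n$ almost surely decreases in $n$, then $q_n=\max_{m\le n}\{\hat q_m-(n-m)\rho k_F\}$ is optimal.*

*In both cases, for every $L$, $G_\rho=G_1+\frac cN\sum_nE[q_n-\hat q_n]$.*

One property holds for every chronology.

**Lemma 2.** *For $k_F>0$, $G_\rho$ has increasing differences in $k_I$ and $(k_R,k_F)$. Hence, between unique positive optima with the same $\alpha_I$, if $k_R$ and $k_F$ both increase, then $k_I$ decreases.*

## 5 Interaction Between Energy Sources

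KSY impose the following condition.

**Assumption 1.** *(i) $f(\xi,\theta)$ is log-concave in $\xi$. (ii) $f(\xi,\theta')/f(\xi,\theta)$ decreases in $\xi$ whenever $\theta'\ge\theta$.*

For $\rho=1$, their Proposition 3 gives Pattern 1 of Table 1, in the weak sense, under Assumption 1. It excludes Pattern 3 even without the assumption.

**Table 1: Strict Interaction Patterns**

| Pattern | Inflexible, renewable | Inflexible, flexible | Renewable, flexible | Slope in Proposition 1 |
|---|---|---|---|---|
| 1 | substitutes | substitutes | complements | $v>0$ |
| 2 | substitutes | complements | substitutes | $-\tau<v<0$ |
| 3 | complements | substitutes | substitutes | $v<-\tau$ |
| 4 | substitutes | substitutes | substitutes | none |

### Reversals

**Proposition 1.** *Fix a regular instance and a number $v\notin\{0,-\tau\}$. There is $\kappa>0$ such that, for every $\rho\in(0,1)$ with $\rho|v|<1$, some stationary chronology with density $f$ has the following properties. For all $N\ge2$, all $L$, and all costs within distance $\kappa\rho(1-\rho)(1-\rho|v|)$ of $\alpha$:*

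*(i) the optimum is unique, positive, and continuously differentiable in the costs, and $k_F^*-vk_R^*$ is constant;*

*(ii) the cross derivatives $\partial k_i^*/\partial\alpha_j$ have the signs that Table 1 assigns to $v$, and absolute values at least $\kappa$.*

Thus every regular instance admits Pattern 2, and it admits Pattern 3 if $\rho\tau<1$. No condition on the density and costs that some regular instance satisfies can restore the KSY theorem.

In the construction, net demand occasionally drops sharply, and the firm buys just enough flexible capacity to follow the drop. If wind also falls at those moments, more wind capacity softens the drop. The firm then needs less flexible capacity, and it replaces part of the lost peak supply with inflexible capacity.

The next result shows that wind need not be aligned with demand in this way.

**Proposition 2.** *(i) For any chronology, wherever the optimum is unique, positive, and continuously differentiable in $\alpha$, at most one pair of sources are strict complements.*

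*(ii) Let $f=f_\Xi f_\Theta$, $r\ge2c$, $\rho\in(0,1)$, and $\rho E[\Theta]<1-c/r$. Let wind be i.i.d. with density $f_\Theta$ and independent of demand. There is a stationary demand process with density $f_\Xi$ such that, for all $N\ge2$ and $L$, each of the four patterns holds on a nonempty open set of costs.*

The last inequality in (ii) is automatic when $E[\Theta]\le1/2$. Assumption 1 holds whenever $f_\Xi$ is log-concave. Here wind spreads the distribution of the drops. A firm facing expensive flexible capacity follows only the smaller drops, and the spread makes those smaller still.

### The Size of a Reversal

Define

$$\delta(\rho)=\begin{cases}\rho,&\text{if }1/\rho\text{ is an integer},\\ \min_{\ell\in\mathbb Z}|1-\ell\rho|,&\text{otherwise.}\end{cases}$$

**Proposition 3.** *Let $\rho\in(0,1)$.*

*(i) For any chronology, if two cost vectors differ only in $\alpha_R$ and have unique positive optima $k$ and $k'$, then*

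$$|k_F'-k_F|\le|k_R'-k_R|/\delta(\rho).$$

*(ii) For every $\varepsilon>0$, there are a horizon, costs, and a possibly nonstationary chronology satisfying Assumption 1 for which a renewable subsidy gives*

$$dk_F^*/dk_R^*<-1/\delta(\rho)+\varepsilon .$$

*If $\rho\ge2/3$, the same example can be chosen with $dk_I^*/dk_R^*>\rho/(1-\rho)-\varepsilon$.*

A plant ramping at full speed from an end of its range visits the fractions $\ell\rho$ or $1-\ell\rho$ of its capacity. The number $\delta(\rho)$ is the smallest gap between these levels. The sharp constant is therefore 2 at $\rho=0.5$ but 50 at $\rho=0.49$, and it diverges as $\rho\to1$. For a fixed instance, however, the total effect vanishes in that limit.

**Proposition 4.** *For every regular instance, there are $C$, $\rho_0<1$, and a neighborhood $\mathcal A$ of $\alpha$ with the following property. For $\rho\ge\rho_0$, costs in $\mathcal A$, and any $N$, $L$, and chronology with density $f$, every optimum is within $C(1-\rho)$ of the optimum for $\rho=1$.*

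**Corollary 1.** *Let a regular instance satisfy Assumption 1, and let $N\ge2$. Over chronologies with density $f$ and costs in $\mathcal A$, the largest fall in $k_R^*$ caused by a flexible subsidy has exact order $1-\rho$ as $\rho\to1$. If $\tau<1$, so does the largest rise in $k_R^*$ caused by an inflexible subsidy.*

### Chronologies Without Reversals

A *resampling chronology* starts with a draw from $f$. Each later period repeats the previous pair $(\Xi,\Theta)$ with a fixed probability $\lambda\in[0,1]$, and otherwise takes an independent draw. The case $\lambda=0$ is i.i.d.

**Proposition 5.** *Consider a resampling chronology satisfying Assumption 1, and any $\rho\in(0,1]$, $N$, and $L$. Between unique positive optima:*

*(i) a renewable or flexible subsidy increases $k_R^*$ and $k_F^*$ and decreases $k_I^*$;*

*(ii) an inflexible subsidy decreases $k_R^*$ and $k_F^*$.*

In these chronologies, more wind moves the quantiles of net demand apart without changing the law of the order in which they are visited. In the quantile coupling, every ramp becomes larger, so the mechanism behind the reversals is absent.

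## 6 Numerical Example

Let $N=2$, $c=50$, and $r=200$. With probability 0.6, $\Xi_2$ is uniform on $[27.5,42.5]$ and $\Xi_1=\Xi_2+20$. Otherwise, $\Xi_1=\Xi_2$ is uniform on $[20,27.5]\cup[42.5,47.5]\cup[62.5,70]$. Time-averaged demand is then uniform on $[20,70]$. For exact arithmetic, wind is i.i.d. Bernoulli(1/2) and independent of demand.

**Table 2: Optimal Portfolios $(k_I,k_R,k_F)$**

| Case | $(\alpha_I,\alpha_R,\alpha_F)$ | $\rho=1$ | $\rho=1/2$ |
|---|---|---|---|
| No subsidy | (65, 29, 26.5) | (29.75, 3.5, 89/3) | (24.75, 1, 38) |
| Inflexible subsidy | (63, 29, 26.5) | (32.25, 2.5, 83/3) | (25.75, 1.5, 37) |
| Flexible subsidy | (65, 29, 25.5) | (28.75, 3.5, 31) | (24.25, 0.5, 39) |

With the ramp limit, an inflexible subsidy of about 3% raises wind capacity by half. A flexible subsidy of about 4% halves it.

To verify the table, put $D_1=70-k_I-k_R/2$ and $D_2=D_1-k_F$. Near the listed portfolios, $G_1=(D_1^2+3D_2^2+k_R^2)/2$. Near those in the last column, Lemma 1(i) gives

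$$G_{1/2}=G_1+15\,E\big(20-k_F/2+k_R(\Theta_2-\Theta_1)\big)^+ .$$

These portfolios satisfy $k_F=40-2k_R$. On this plane, the optimality conditions are

$$\alpha_I=D_1+3D_2,\qquad \alpha_R=\tfrac12\alpha_I-k_R-\tfrac{15}4(1-\sigma),\qquad \alpha_F=3D_2+\tfrac{15}8(3+\sigma)$$

for some $\sigma\in[0,1]$. They hold with $\sigma=1/3$, $11/15$, and $1/5$, respectively. Local strict convexity gives uniqueness.

## 7 Discussion of Modeling Assumptions

### 7.1 Chronologies

The reversing chronologies are worst-case constructions with large one-period drops. The examples for Propositions 2(ii) and 3(ii) use small renewable capacities, whereas Proposition 1 applies at any regular portfolio. None of them contradicts the Texas study. They show that its findings cannot be inferred from Assumption 1.

Proposition 5 is only a sufficient condition. We do not characterize all chronologies that preserve the KSY pattern.

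### 7.2 Operations

The ramp limit is the only operating constraint that we add. In particular, the reversals need no start-up costs, minimum output, or oversupply penalty. They also do not come from forecast errors, since Lemma 1 holds under perfect foresight.

## 8 Conclusion

For regular instances, instant adjustment is necessary for the KSY pattern to follow from the time-averaged density. Any ramp limit allows the renewable–flexible sign to be reversed, and Proposition 3 and Corollary 1 give the sharp rate and order of the failure. Under Assumption 1, the pattern survives every ramp limit when periods are i.i.d. An assessment of a gas or nuclear subsidy therefore needs data on how net demand moves between periods as well as on its distribution.

## Appendix: Proofs

We write $\vee$ and $\wedge$ for the pointwise maximum and minimum. Two observations are used repeatedly.

First, suppose that $G_\rho$ has a continuous positive definite Hessian near $k>0$. Then $\alpha=-\nabla G_\rho(k)$ satisfies $\alpha>0$ and $\alpha_I<r$. The weak inequalities hold everywhere, and positive definiteness makes them strict. For these costs, $k$ is the unique optimum, and $\partial k^*/\partial\alpha=-(\nabla^2G_\rho)^{-1}$.

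Second, allow $k_I$ to be negative in (1). For $s,b>0$, define

$$P(s,b)=\min_{a\in\mathbb R}\{\alpha_Ia+G_\rho(a,s,b)\}.$$

Since $0<\alpha_I<r$, the minimum is attained in $[\inf Z-b,\sup Z]$. By convexity, a unique positive optimum remains the unique optimum after this relaxation. Its components $(k_R,k_F)$ therefore uniquely minimize $P(s,b)+\alpha_Rs+\alpha_Fb$.

**Proof of Lemma 1.** Using $q_n\in[0,k_F]$ instead of $\hat q_n$ raises the cost of period $n$ by

$$c(q_n-\hat q_n)+r(\hat q_n-q_n)^+.\tag{A.1}$$

Both proposed policies use only past and present data and satisfy $q_n\ge\hat q_n$. Their costs are thus as stated. We check feasibility and prove optimality path by path.

(i) If $d_n>0$, the next step of $\hat q$ is upward, so $d_{n+1}=0$. The proposed output falls by exactly $\rho k_F$ into such a period and rises by an amount in $[0,\rho k_F]$ out of it. Its other steps are feasible steps of $\hat q$, and it stays in $[0,k_F]$.

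For any feasible $q$, (A.1) is at least $c|q_n-\hat q_n|$. Constraint (2) gives $|q_{n-1}-\hat q_{n-1}|+|q_n-\hat q_n|\ge d_n$. The pairs $\{n-1,n\}$ with $d_n>0$ are disjoint, so the total excess is at least $c\sum_n d_n$.

(ii) Call the proposed policy $\bar q$. It satisfies $\bar q_n=\hat q_n\vee(\bar q_{n-1}-\rho k_F)\le\bar q_{n-1}$, so it is feasible. For any feasible $q$, let $t=\max_m(\hat q_m-q_m)^+$. By (2), $q_n\ge\bar q_n-t$. The total excess is therefore at least $c\sum_n(\bar q_n-\hat q_n)+(r-Nc)t$. ∎

**Proof of Lemma 2.** Let $X$ be the set of policies satisfying (2) with $k_F=1$. For a bounded random vector $z$, put

$$u(z)=\inf_{x\in X}\frac1N\sum_nE\big[cx_n+r(z_n-x_n)^+\big].$$

Then $G_\rho(k)=k_Fu((Z-k_I)/k_F)$. The functional $u$ is convex and Lipschitz in the supremum norm, and $u(z)=u(z^+)$. For every constant $t\ge0$,

$$u(z)+u(z')\ge u((z-t)\vee z')+u(z\wedge(z'+t)).\tag{A.2}$$

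Indeed, if $x,x'\in X$, then $(x-t)\vee x'$ and $x\wedge(x'+t)$ belong to $X$ and sum to $x+x'$. The function $(z_n-x_n)^+$ is submodular and unchanged by a common shift of its arguments. Using these two policies on the right gives (A.2).

For $z''\le z$, apply (A.2) with $z'=z''-t$. This gives $u(z)-u(z-t)\ge u(z'')-u(z''-t)$. Hence

$$\pi(z)=\lim_{t\downarrow0}\,[u(z)-u(z-t)]/t$$

is increasing in $z$. Also, $\pi(z)=\pi(z^+)$ because $(z-t)^+=(z^+-t)^+$. The right derivative of $G_\rho$ in $k_I$ is thus $-\pi((Z-k_I)^+/k_F)$, which increases in $k_R$ and $k_F$.

For the last claim, suppose that $(a,y)$ and $(a',y')$ are the two optima, with $y\le y'$ and $a<a'$. Then

$$G_\rho(a',y')-G_\rho(a,y')\ge G_\rho(a',y)-G_\rho(a,y)>-\alpha_I(a'-a),$$

which contradicts the optimality of $(a',y')$. ∎

**Proof of Proposition 1.** Let $e=(0,v,-1)^\top$.

*Step 1: A constrained problem.* Consider the equations

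$$\alpha'+\nabla G_1(k)+\eta e=0,\qquad e\cdot k=\beta .\tag{A.3}$$

Because $H$ is positive definite, the implicit function theorem gives a continuously differentiable, Lipschitz solution $(k,\eta)$ for $(\alpha',\beta)$ near $(\alpha,e\cdot k^0)$. At that point, the solution is $(k^0,0)$.

Let $B$ have columns $(1,0,0)^\top$ and $(0,1,v)^\top$, and let $M=B^\top HB$. Then $\partial k/\partial\alpha'=-BM^{-1}B^\top$, so

$$\frac{\partial k_I}{\partial\alpha_R'}=\frac{M_{12}}{\det M},\qquad \frac{\partial k_I}{\partial\alpha_F'}=\frac{vM_{12}}{\det M},\qquad \frac{\partial k_R}{\partial\alpha_F'}=-\frac{vM_{11}}{\det M}.\tag{A.4}$$

At $k^0$, $M_{12}=H_{IF}(\tau+v)$. The signs are therefore those of Table 1. Shrink the neighborhood so that these derivatives stay bounded away from zero, $k\in\mathcal K$, and $k_F\ge k_F^0/2$.

Choose a small $\epsilon>0$, independent of $\rho$, and set

$$p=\epsilon(1-\rho)(1-\rho|v|),\qquad \eta^*=c\rho p/12.$$

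Since $\partial\eta/\partial\beta=-1/(e^\top H^{-1}e)\ne0$, some $\beta$ within $O(\epsilon)$ of $e\cdot k^0$ gives $\eta(\alpha,\beta)=\eta^*$. Fix this $\beta$ and write $\tilde k=k(\alpha,\beta)$.

*Step 2: The chronology.* Draw $(z,\theta)$ uniformly from $J\times T$, where

$$J=\tilde k_I+(1-\rho)\tilde k_F\,[\tfrac13,\tfrac23],\qquad T=\{\theta\in[0,1]:\theta-\rho v\in[0,1]\}.$$

For $j=0,1,2$, define the state

$$\theta_j=\theta-j\rho v/2,\qquad \xi_j=z+j\rho\tilde k_F/2+\tilde k_R\theta_j .$$

With probability $p$, the process cycles through $0\to1\to2\to0$ from a uniform starting phase.

Each state lies in the support of $f$, because $\tilde k\in\mathcal K$. Its density is at most $1/(|J||T|)$, because the map $(z,\theta)\mapsto(\xi_j,\theta_j)$ preserves area. For $\epsilon\le k_F^0\min f/6$, the cycles therefore contribute at most $f$ to the one-period density. Assign the remaining density to paths that are constant in time. The resulting process is stationary with density $f$.

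*Step 3: Its cost.* Let $\zeta=\rho(1-\rho)\tilde k_F/12$ and $\|k-\tilde k\|_\infty<\zeta$. At $\tilde k$, the net demands on a cycle are at least $4\zeta$ from both ends of $[\tilde k_I,\tilde k_I+\tilde k_F]$. Hence $\hat q_n=Z_n-k_I$ on cycles at $k$.

The upward steps are within $\zeta$ of $\rho\tilde k_F/2\ge6\zeta$, so they lie in $[5\zeta,\rho k_F]$. The step from state 2 to state 0 has

$$d_n=\rho\,\big(e\cdot(k-\tilde k)\big)^+\le2\zeta .$$

Lemma 1(i) applies and gives

$$G_\rho(k)=G_1(k)+c\nu\rho\,\big(e\cdot(k-\tilde k)\big)^+,\qquad \nu=\frac{p(N-1)}{3N}\ge\frac p6 .$$

*Step 4: Optimality.* Take $\kappa$ small, depending only on the instance and $v$. For $\alpha'$ in the stated ball, the Lipschitz property in Step 1 gives $\|k-\tilde k\|_\infty<\zeta$ and $0<\eta<2\eta^*\le c\nu\rho$. Equation (A.3) then says that zero is a subgradient of $\alpha'\cdot k+G_\rho(k)$. This objective is convex, and it is strictly convex near $k$. Thus the solution of (A.3) is the unique optimum, and both claims follow from Step 1. ∎

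**Proof of Proposition 2.** (i) The optimal value is concave in $\alpha$ with gradient $k^*$. Hence $S=-\partial k^*/\partial\alpha$ is symmetric and positive semidefinite. Strict complements have $S_{ij}>0$, which forces $S_{ii},S_{jj}>0$.

By Lemma 2, no change in $(\alpha_R,\alpha_F)$ strictly raises all three capacities. If $S_{RF}>0$ and either $S_{IR}>0$ or $S_{IF}>0$, a renewable or a flexible subsidy would do so.

Suppose instead that $y=(S_{IR},S_{IF})^\top>0$. Let $S'$ be the $(R,F)$ block of $S$. Positive semidefiniteness gives a vector $x$ with $S'x=y$. Moving $(\alpha_R,\alpha_F)$ in direction $-x$ raises $(k_R,k_F)$ at rate $y$ and raises $k_I$ at rate $x^\top S'x>0$. This is again impossible.

(ii) Choose $k^0=(k_I^0,0,k_F^0)$ with $\underline\xi<k_I^0<k_I^0+k_F^0<\bar\xi$. Formula (3) extends continuously to $k^0$ and is positive definite there. It gives

$$\tau:=\frac{H_{IR}}{H_{IF}}=E[\Theta]\left(1+\frac{c\,f_\Xi(k_I^0)}{(r-c)f_\Xi(k_I^0+k_F^0)}\right).$$

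For small $k_F^0$, the hypothesis implies $\rho\tau<1$.

Build the demand process as in Step 2 above, with $\tilde k=k^0$ and a small $p>0$. Draw wind independently. For $\|k-k^0\|_\infty<\zeta$, wind changes each net demand and each step by at most $\zeta$. The bounds in Step 3 therefore hold on cycles. On constant-demand paths, every step is at most $\zeta\le\rho k_F$. Lemma 1(i) yields

$$G_\rho(k)=G_1(k)+c\nu\,E\big(k_R(\Theta_2-\Theta_1)-\rho(k_F-k_F^0)\big)^+ .$$

The density $\varphi$ of $\Theta_2-\Theta_1$ is continuous, and it is positive on $(-1,1)$. At $k=k^0+s(0,1,v)$, with $s>0$ small and $\rho|v|<1$,

$$\nabla^2G_\rho=H(k)+\frac{c\nu\rho^2\varphi(\rho v)}s\,ee^\top,\qquad e=(0,v,-1)^\top .$$

By the Sherman–Morrison formula, as $s\downarrow0$ the inverse $S$ of this matrix tends to

$$H^{-1}-\frac{H^{-1}ee^\top H^{-1}}{e^\top H^{-1}e}=BM^{-1}B^\top,$$

evaluated at $k^0$. Choose $v_1\in(0,1/\rho)$, $v_2\in(-\tau,0)$, and $v_3\in(-1/\rho,-\tau)$. By (A.4), one sufficiently small $s$ gives Patterns 1, 2, and 3 at these three points.

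Keep this $s$, and let $v^*=\sup\{v\in[v_2,v_1]:S_{RF}<0\}$. At $v^*$, $S_{RF}=0$. The first row of $(\nabla^2G_\rho)S=\mathrm{Id}$ then gives

$$H_{II}S_{IR}=-H_{IR}S_{RR}<0,\qquad H_{II}S_{IF}=-H_{IF}S_{FF}<0.$$

Nearby values of $v$ with $S_{RF}<0$ give Pattern 4. Strict signs persist on open sets of costs. ∎

**Proof of Proposition 3.** Write $\delta=\delta(\rho)$. It is the least positive element of $\rho\mathbb Z+\{-1,0,1\}$.

(i) We show that, for $h=|s'-s|/\delta$ and $t\ge0$,

$$P(s',b+h+t)-P(s',b+h)\ge P(s,b+t)-P(s,b).\tag{A.5}$$

*Step 1: Finite chronologies.* Suppose that the chronology has finite support. Then $P$ is the value of a linear program. Use the variables $a$ and $y_m=a+q_m$, where $m$ ranges over the nodes of the information tree. Index period–scenario pairs by $i$, with net demand $Z_i=\Xi_i-s\Theta_i$ and node $m(i)$.

Form a multigraph on the variables and an extra root, with an edge for each of these equations:

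- $y_m-a=0$ and $y_m-a=b$;
- $y_m-y_{m'}=\pm\rho b$, for consecutive nodes;
- $y_{m(i)}=Z_i$, viewed as an edge to the root.

Some optimum satisfies the equations of a spanning tree. To see this, take an optimum and consider the equations that it satisfies. If a component misses the root, shift all its variables equally. Until another equation becomes true, the solution stays feasible in both directions, and its cost is affine and hence constant. The full graph is connected, so a shift in one direction eventually merges two components. Repeat.

Each spanning tree thus defines a candidate solution that is affine in $(s,b)$. The slack of any other equation is a signed sum around a simple cycle. Such a cycle visits $a$ at most once and the root at most once. The slack is therefore either a constant multiple of $b$ or of the form

$$Z_i-Z_j-\gamma b,\qquad \gamma\in\rho\mathbb Z+\{-1,0,1\}.$$

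The zeros of these expressions cut the positive quadrant into finitely many convex cells. On each open cell, each candidate has affine cost and is feasible everywhere or nowhere. Thus $P$ is concave on the cell. It is also convex, so it is affine there.

A line between cells has normal $(\Theta_i-\Theta_j,\gamma)$, oriented so that $\gamma\ge0$. On crossing in this direction, the gradient of $P$ jumps by a nonnegative multiple of the normal. If $\gamma=0$, then $\partial_bP$ does not jump. Otherwise $\gamma\ge\delta$, and the normal has nonnegative inner product with both directions $(\pm1,1/\delta)$. Hence $\partial_bP$ increases along generic segments in either direction. Integration in $b$ and continuity give (A.5).

*Step 2: General chronologies.* Round all data down to multiples of $2^{-j}$, and let $G^j$ be the cost of the resulting finite model. Its policies are feasible in the original model, so $\liminf G^j\ge G_\rho$.

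Conversely, take an original policy $q$. Let $\tilde q_n^j$ be the conditional expectation of $q_n$ given the rounded data through period $n+L$. Set $q_1^j=\tilde q_1^j$, and recursively project $\tilde q_n^j$ onto $[q_{n-1}^j-\rho k_F,\,q_{n-1}^j+\rho k_F]$. This gives a feasible policy for the finite model. Martingale convergence and induction show that $q_n^j\to q_n$ almost surely.

Hence $G^j\to G_\rho$ pointwise. These functions are uniformly Lipschitz in $a$, and the minimizing $a$ stays bounded. The corresponding values of $P$ therefore converge, and (A.5) passes to the limit.

*Step 3: The bound.* Let $(s,b)$ and $(s',b')$ be the two optima. Suppose that $t=b'-b-h>0$. Uniqueness of the first optimum makes the right side of (A.5) greater than $-\alpha_Ft$. Optimality of the second makes the left side at most $-\alpha_Ft$. This is a contradiction. Exchanging the two optima completes the proof of (i).

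(ii) Let $i$ be the largest integer with $i\rho<1$, and set $N=i+1$ and $r=Nc$. If $\delta=1-i\rho$, put $(\gamma_1,\gamma_2)=(i\rho,1)$. Otherwise, put $(\gamma_1,\gamma_2)=(1-\rho,i\rho)$. In both cases, $\gamma_2-\gamma_1=\delta$.

Fix a small $\epsilon>0$. On $[0,3]\times[0,1]$, let $f=f_\Xi f_\Theta$, where $E[\Theta]>1-\epsilon$ and

$$f_\Xi(\xi)\propto\exp\big(-\Lambda\,\mathrm{dist}(\xi,[1+\gamma_1,1+\gamma_2])\big),\qquad\Lambda>0.$$

Assumption 1 holds. Put $T_1=[0,\epsilon]$, $T_2=[0,1]$, and $W_j=[1+\gamma_j-\omega,\,1+\gamma_j+\omega]\times T_j$.

For each $j$ with $\gamma_j<1$, form a family of paths containing one special state. This state has subprobability density $Nf\mathbf 1_{W_j}$.

- For the level $i\rho$, the special state occupies period 1. All later periods hold one draw from $f$ conditioned on $\xi<1/2$.
- For the level $1-\rho$ in the second case, the special state occupies period $N$. All earlier periods hold one draw from $f$ conditioned on $\xi>5/2$.

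Given $\Lambda$, take $\omega>0$ small. These families then contribute at most $f$ to the time-averaged density. Fill the remainder with constant paths.

Consider $k$ near $(1,s,1)$, with $0<s<\omega/2$. On every path $\hat q_n$ decreases, so Lemma 1(ii) applies. Write $Z$ for the net demand in the special state. The total excess costs on the two kinds of path are

$$c\sum_{m=1}^i(Z-k_I-m\rho k_F)^+\qquad\text{and}\qquad c\big(k_I+(1-\rho)k_F-Z\big)^+ .$$

For small $\omega$, the terms with $m<i$ are affine in $k$. Hence family $j$ adds

$$c\int_{T_j}(h_I+\theta h_R+\gamma_jh_F)^2f(1+\gamma_j+s\theta,\theta)\,d\theta$$

to the quadratic form (3).

Divide the Hessian by $\max f_\Xi$. Let $s\downarrow0$, and then let $\Lambda\to\infty$. The form converges to the positive definite form

$$\sum_{j=1}^2c_j\int_{T_j}(h_I+\theta h_R+\gamma_jh_F)^2f_\Theta(\theta)\,d\theta,$$

where $c_j=c$ if $\gamma_j<1$ and $c_j=r-c$ if $\gamma_j=1$.

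The response to a renewable subsidy, normalized by $h_R=1$, minimizes the Hessian form over $(h_I,h_F)$. In the limit, it solves $h_I+m_j+\gamma_jh_F=0$ for $j=1,2$, where $m_j=E[\Theta\mid\Theta\in T_j]$. Therefore

$$h_F=-(m_2-m_1)/\delta,\qquad h_I=-m_1-\gamma_1h_F .$$

As $\epsilon\downarrow0$, these tend to $-1/\delta$ and $\gamma_1/\delta$. For $\rho\ge2/3$, we have $\gamma_1=\rho$ and $\delta=1-\rho$. ∎

**Proof of Proposition 4.** Put $\epsilon=1-\rho$, $z_n=(Z_n-k_I)/k_F$, and $\hat x_n=z_n^+\wedge1$. We claim that

$$\frac{G_\rho-G_1}{k_F}=\inf_{x\in X}\frac1N\sum_nE\Big[c\big((x_n\wedge\epsilon)-\hat x_n\big)^++(r-c)\big(\hat x_n-(x_n\vee\rho)\big)^+\Big].\tag{A.6}$$

By (A.1), the integrand is at most the normalized excess cost of $x_n$. Conversely, it equals the normalized excess cost of the projection $x_n'$ of $\hat x_n$ onto $[x_n\wedge\epsilon,\,x_n\vee\rho]$. The policy $x'$ belongs to $X$, because for adjacent periods $m,n$,

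$$x_n'-x_m'\le(x_n\vee\rho)-(x_m\wedge\epsilon)\le\rho.$$

This proves (A.6).

The integrand is at most $r\epsilon$ and is $r$-Lipschitz in $z_n$. It is locally constant unless $z_n\in[0,\epsilon]\cup[\rho,1]$. That event has time-averaged probability at most $2\epsilon k_F\max f$.

Fix a closed ball in $\mathcal K$ centered at $k^0$. On this ball, $\nabla_kz_n$ is uniformly bounded. Integrating along segments shows that the expression inside the infimum is $O(\epsilon)$-Lipschitz in $k$, uniformly in $x$. Hence $G_\rho-G_1$ is $C_1\epsilon$-Lipschitz on the ball, with $C_1$ depending only on the instance.

Let $H\succeq m\,\mathrm{Id}$ on the ball, with $m>0$. Choose $\mathcal A$ so that the optimum $k^1$ for $\rho=1$ stays in the concentric ball of half the radius. For $\alpha'\in\mathcal A$ and $k$ in the larger ball,

$$\alpha'\cdot(k-k^1)+G_\rho(k)-G_\rho(k^1)\ge\tfrac m2\|k-k^1\|^2-C_1\epsilon\|k-k^1\| .$$

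The right side is positive once $\|k-k^1\|>2C_1\epsilon/m$. For small $\epsilon$, convexity therefore places every global optimum within this distance of $k^1$. ∎

**Proof of Corollary 1.** For $\rho=1$, neither reversal occurs, by Proposition 5. Proposition 4 then bounds each reversal by $2C(1-\rho)$. For the lower bounds, apply Proposition 1 with a fixed $v\in(-1,0)\setminus\{-\tau\}$, or with a fixed $v\in(-1,-\tau)$. Integrate the relevant cross derivative over a subsidy of size proportional to $1-\rho$. ∎

**Proof of Proposition 5.** Let $Q_s$ be the quantile function of $\Xi-s\Theta$.

*Step 1: Wind spreads the quantiles.* For $z<z'$ and $\theta<\theta'$, parts (ii) and (i) of Assumption 1 give, in turn,

$$\frac{f(z'+s\theta',\theta')}{f(z+s\theta',\theta')}\le\frac{f(z'+s\theta',\theta)}{f(z+s\theta',\theta)}\le\frac{f(z'+s\theta,\theta)}{f(z+s\theta,\theta)} .$$

If $z+s\theta$ or $z'+s\theta'$ is outside the support, the cross-multiplied outer inequality is trivial. Thus the law of $\Theta$ given $\Xi-s\Theta=z$ decreases in likelihood ratio as $z$ rises. In particular, its mean $m_s(z)$ decreases.

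For $s>0$, the function $\Pr(\Xi\le z+s\Theta)$ is continuously differentiable in $(z,s)$, with positive $z$-derivative inside the support. Implicit differentiation gives $\partial_sQ_s(p)=-m_s(Q_s(p))$ for $p\in(0,1)$. Hence $Q_{s'}-Q_s$ is an increasing function whenever $s'>s$.

*Step 2: Reduction to ranks.* Write $Z_n=Q_s(U_n)$. The process $U$ is a resampling chain with uniform marginals, and its law does not depend on $s$.

The path $U$ almost surely reveals the redraw times. Given $U$, the distinct draws of $(\Xi,\Theta)$ are independent, and the law of each depends only on its own rank. Thus $E[q_n\mid U]$ depends only on ranks through period $n+L$. This policy is feasible, and it costs no more than $q$ by Jensen's inequality.

We may therefore form $u$ from policies based on $U$. Put $w(z)=\min_a\{\alpha_Ia+u(z-a)\}$. Then $w$ does not depend on $s$, and

$$P(s,b)=b\,w\big(Q_s(U)/b\big).$$

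*Step 3: Cone superadditivity.* The functional $w$ is convex and Lipschitz, and $w(z+t)=w(z)+\alpha_It$ for constants $t$. It is also submodular. Indeed, label $z,z'$ so that their minimizers satisfy $a\ge a'$. Apply (A.2) to $z'-a'$ and $z-a$, with $t=a-a'$. Its right side is $u((z\vee z')-a)+u((z\wedge z')-a')$, as required.

For bounded increasing functions $A$ and $D$, we claim that

$$w(z+A(U)+D(U))-w(z+A(U))\ge w(z+D(U))-w(z).\tag{A.7}$$

First let $A=a\mathbf 1_S$ and $D=d\mathbf 1_T$, where $a,d\ge0$ and $S,T$ are upper intervals. By symmetry, assume that $T\subseteq S$. Apply submodularity to $z$ and $z+A(U)+D(U)-a$. Their maximum is $z+D(U)$, and their minimum is $z+A(U)-a$. Translation then gives (A.7).

Telescoping extends (A.7) to sums of such functions and constants. Uniform approximation extends it to all bounded increasing $A$ and $D$.

*Step 4: $P$ is submodular.* Fix $s<s'$, and put $D=Q_{s'}-Q_s$ and $Q^t=Q_s+tD$. Both are increasing for $t\in[0,1]$. Writing $w'$ for the directional derivative,

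$$P(s',b)-P(s,b)=\int_0^1w'\big(Q^t(U)/b;\,D(U)\big)\,dt .$$

For $b<b'$, the function $A=(1/b-1/b')Q^t$ is increasing. Apply (A.7) at $z=Q^t(U)/b'$, with small positive multiples of $D$. It shows that the integrand at $b$ is at least the integrand at $b'$. Hence $P$ is submodular.

*Step 5: Comparative statics.* Write $y=(s,b)$. The function $P$ also has decreasing differences in $y$ and $\alpha_I$. To check this, take $y\le y'$ and $\alpha_I<\alpha_I'$. Let $a$ attain $P(y';\alpha_I)$, and let $a'$ attain $P(y;\alpha_I')$. Use $a\wedge a'$ for $(y',\alpha_I')$ and $a\vee a'$ for $(y,\alpha_I)$. If $a\le a'$, only the linear terms change, and their sum falls. If $a>a'$, Lemma 2 applies. In either case,

$$P(y';\alpha_I')+P(y;\alpha_I)\le P(y';\alpha_I)+P(y;\alpha_I').$$

The objective $P+\alpha_Rs+\alpha_Fb$ is thus submodular in $y$. It has decreasing differences in $y$ and each of $\alpha_I$, $-\alpha_R$, and $-\alpha_F$. By Topkis's theorem, the unique minimizer of such a function increases in each of these parameters. This proves the claims about $k_R^*$ and $k_F^*$. The claim about $k_I^*$ follows from Lemma 2. ∎
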